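# The Price of a Billboard: Tight Superlinear Separations in Private Multitask Learning and Metalearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private personalization algorithm can send each person a separate output, or it can publish one billboard that everyone adapts locally. Aliakbarpour, Bairaktari, Smith, Swanberg and Ullman showed that the billboard can need about $\sqrt d$ times as many tasks when each person holds $d$ bits. We determine how large this gap can be for problems that are easy with separate outputs. We construct a problem that is learnable to error $\alpha$ from polylogarithmically many tasks under joint differential privacy, but needs $\tilde\Omega(\min\{d/\alpha,d^{3/2}\})$ tasks for a private billboard or a private metalearner. A general reduction, valid for every bounded loss, shows that no equally easy problem needs more. The bounds also match in both privacy parameters, up to logarithmic factors.

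## 1 Introduction

Consider a speech recognition service that pools recordings to build a model for each of its users. It could compute every model on a server and send it only to its owner. It could instead publish one differentially private (DP) representation for users to adapt on their own devices. The second design is simpler, but the representation must also serve speakers of rare dialects, whose needs it is barely allowed to reflect. How much more data can this design require?

Aliakbarpour et al. [ABSSU24] formalize these designs. Separate outputs lead to *joint DP* (JDP) or the weaker *1-out-of-$t$ DP*. A public representation leads to *billboard* multitask learning or to *metalearning*. They separate the two designs using indexed mean estimation, where a billboard needs up to $\sqrt d$ times as many tasks as a JDP algorithm.

**The largest gap.** We improve this separation as far as it can be improved for easy problems. Among problems with $d$-bit records that need polylogarithmically many tasks with separate outputs, the worst-case number of tasks for an $(\varepsilon,\delta)$-DP billboard with error $O(\alpha)$ is, up to logarithmic factors,

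$$
\boxed{\;t^*=\frac d\varepsilon\,\min\Big\{\frac1\alpha,\ \sqrt{d\ln(1/\delta)},\ d\Big\}\;}
$$

This has three consequences for constant $\varepsilon$ and polynomially small $\delta$.

1. The exponent $1/2$ in [ABSSU24] can be raised to $3/2$ and no further. The exponent is $1$ at constant error and reaches $3/2$ at error $d^{-1/2}$.
2. A billboard's learning curve can have a cliff. For our problem, the optimal error is $\tilde\Theta(d/t)$ from $t\approx d$ to $t\approx d^{3/2}$. It then falls below any fixed inverse polynomial within a polylogarithmic factor in $t$. The JDP error decays exponentially throughout.
3. Guaranteeing constant error to every person can cost a billboard $\tilde\Theta(\sqrt d)$ times as many tasks as guaranteeing it on average.

### 1.1 Problem Formulation and Results

**Learning objectives.** To compare numbers of tasks, we need problems that are defined for every $t$.

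**Definition 1.1.** A *problem* consists of a finite set $\mathcal Z$ of possible datasets of one person, a finite hypothesis set $\mathcal O$, a loss $\ell(P,g)\in[0,1]$, and a family $\mathcal P_t$ of $t$-tuples of tasks for each $t$. Each task $P_i$ independently generates a dataset $S_i\in\mathcal Z$, which we also call a record. The families are closed under reordering and deleting tasks. The problem has *record length $d$* if $|\mathcal Z|\le2^d$.

The families in [ABSSU24] have this closure property. An algorithm *multitask learns with error $\alpha$* if its outputs satisfy $\frac1t\sum_i\mathbb E\,\ell(P_i,g_i)\le\alpha$ on every tuple in $\mathcal P_t$. It has *per-person error $\alpha$* if every term of this average is at most $\alpha$.

A billboard algorithm publishes a message computed from $S_1,\dots,S_t$, and person $i$ computes $g_i$ from the message and $S_i$. It *metalearns with error $\alpha$* if, for every exchangeable distribution on $\mathcal P_{t+1}$, person $t+1$ obtains expected loss at most $\alpha$ from the message and $S_{t+1}$.

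**Technical contributions.** Our main result has a lower half and an upper half.

**Theorem 1.2.** *Let $d$ be sufficiently large and let $\alpha>0$ be below a small absolute constant. Let $0<\varepsilon\le1$ and $0\le\delta\le(\varepsilon/d)^4$.*

*(a) There is a problem with record length $3d$, one sample per task and binary hypotheses for which error $\alpha$*

- *is achievable with $O(\ln(1/\alpha)/\varepsilon)$ tasks under $(\varepsilon,0)$-1-out-of-$t$ DP;*
- *is achievable with $O(\ln(1/\alpha)\ln(1/\delta)/\varepsilon^2)$ tasks under $(\varepsilon,\delta)$-JDP, if $\delta>0$;*
- *requires $\Omega(t^*/\ln^2d)$ tasks for an $(\varepsilon,\delta)$-DP billboard or metalearner.*

*(b) Suppose that a problem with record length $d$ has a $(1,\alpha^2/(5000m))$-1-out-of-$(m+1)$ DP multitask learner with error $\alpha$. Then it has an $(\varepsilon,\delta)$-DP billboard that multitask learns and metalearns with error $O(\alpha)$ from $O(m^5\ln^2(1/\alpha)\,t^*)$ tasks.*

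Part (b) covers JDP learners, since JDP implies 1-out-of-$t$ DP. Its reduction is not computationally efficient, and we do not determine the best polynomial in $m$.

***Turning separate outputs into a billboard.*** The loss is arbitrary, so the curator may be unable to estimate it from data. We therefore simulate the learner's output distribution, in a metric that preserves small losses up to a constant factor. The learner's privacy makes distances in this metric insensitive to any one record. It also implies that a short list of records suffices for the simulation. See Section 3.

***Separating billboards from JDP.*** In *indexed parity estimation*, the features come from $d$ groups, each with its own fingerprinting code. A person's index contains $d$ masked copies of her answer, one per group. A typical feature from any group removes the corresponding mask, so the problem is easy under JDP.

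A useful billboard must have advantage about $1/d$ against the masks of some group. Each mask is a parity of $O(\log d)$ hidden bits. Even this small advantage therefore yields a short list containing an approximation of the group's hidden vector. Such a list can be traced unless the group has about $\sqrt d$ members. The argument holds until the curator has seen about $d/\log d$ indices, which accounts for the term $d/\alpha$. See Section 4, and Section 5 for classification.

| Framework | Indexed mean estimation [ABSSU24] | Indexed parity estimation |
|---|---|---|
| 1-out-of-$t$ DP or JDP multitask | $1/\alpha$ | $1$ |
| DP billboard or metalearning | $\sqrt{d/\alpha}+1/\alpha$ | $\min\{d/\alpha,d^{3/2}\}$ |
| DP billboard, per-person error | $\sqrt{d/\alpha}+1/\alpha$ | $d^{3/2}$ |
| Pure DP billboard or metalearning | – | $\min\{d/\alpha,d^2\}$ |

*Table 1. Tasks sufficient for error $\alpha$ at $\varepsilon=1$, omitting logarithms. In the first three rows $\delta=d^{-4}$. Every entry of the last column is tight.*

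### 1.2 Related Work

The closest recent separation is due to Moran, Shlimovich and Yan [MSY26]. They give a partial concept class on $N$ points that is learnable from one example, but whose private sample complexity is $\Theta(\log N)$. That cost is linear in the record length, whereas ours is superlinear. Sanyal [San26] separates private online learning from jointly private online prediction as a function of the time horizon.

The quantity $d^{3/2}$ is familiar from releasing $2^d$ counting queries on $d$-bit records. The upper bound is due to [HR10] and the lower bound to [BUV14], with the sharp dependence on $\delta$ in [LT24]. Those lower bounds assume that all answers are accurate at once. A billboard need only be accurate, in expectation, on the tasks that people actually hold.

Our construction borrows from traitor tracing, whose connection to privacy is due to [DNR+09]. Boneh and Naor [BN08] encrypt to a random coordinate of a fingerprinting code. Our groups and parities are information-theoretic analogues of Zhandry's user expansion and threshold elimination [Zha20]. The prior that is uniform in log-odds, and the use of codes with mostly constant columns, come from [PTU24]. Obtaining $\sqrt{\log(1/\delta)}$ from group privacy follows [SU15].

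The reduction uses the algorithmic templates of [BLR08, RR10, HR10]. Lemma 3.2 is a without-replacement version of the fact that privacy implies perfect generalization [CLN+16, BGH+23, GKK+23].

## 2 Privacy Definitions

Write $Uf$ for the expectation of $f$ under a distribution $U$. Distributions $U,V$ are *$(\varepsilon,\delta)$-indistinguishable* if $Uf\le e^\varepsilon Vf+\delta$ and $Vf\le e^\varepsilon Uf+\delta$ for all $[0,1]$-valued $f$.

**Definition 2.1.** Consider any two inputs that differ only in the record of one person $i$. An algorithm is *$(\varepsilon,\delta)$-DP* if its outputs on them are $(\varepsilon,\delta)$-indistinguishable. It is *JDP* if this holds for the tuple $(g_j)_{j\ne i}$, and *1-out-of-$t$ DP* if it holds for each single $g_j$ with $j\ne i$. A billboard is DP if its message is.

**Fact 2.2 (Group privacy).** On inputs differing in $\kappa$ records, the outputs of an $(\varepsilon,\delta)$-DP algorithm are $(\kappa\varepsilon,\kappa e^{\kappa\varepsilon}\delta)$-indistinguishable.

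**Fact 2.3 (Subsampling [BBG18]).** Running a $(1,\delta)$-DP algorithm on $m$ of $k$ records, drawn uniformly without replacement, is $(2m/k,m\delta/k)$-DP.

**Fact 2.4 (Exponential mechanism [MT07]).** Given $n$ candidates with scores of sensitivity $\Delta$, an $(\varepsilon,0)$-DP algorithm selects one within $(2\Delta/\varepsilon)\ln(n/\beta)$ of the best score, with probability at least $1-\beta$.

**Fact 2.5 (Concentrated DP [BS16]).** An $(\varepsilon,0)$-DP algorithm is $(\varepsilon^2/2)$-zCDP. Adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\Delta^2/2\sigma^2)$-zCDP. These parameters add under adaptive composition. For $\varepsilon\le1$, zCDP with parameter $\rho=\varepsilon^2/(16\ln(e/\delta))$ implies $(\varepsilon,\delta)$-DP.

**Fact 2.6 ([ABSSU24, Section 3]).** An $(\varepsilon,\delta)$-DP billboard that multitask learns with error $\alpha$ metalearns with error $e^\varepsilon\alpha+\delta$.

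## 3 Learning with Separate Outputs Implies Billboard Learning

**Theorem 3.1.** *There are absolute constants $C_1,C_2$ for which the following holds. Let $\alpha\in(0,1/2]$, $\varepsilon\in(0,1]$, $\delta\in[0,1)$ and $\delta_0\le\alpha^2/(5000m)$. Suppose that a $(1,\delta_0)$-1-out-of-$(m+1)$ DP algorithm multitask learns a problem of record length $d$ with error $\alpha$. Put $k=\lceil C_1m^2\ln(1/\alpha)\rceil$ and $H=kd$. If*

$$
t\ge C_2\,\frac{mH}{\varepsilon}\min\Big\{\frac1\alpha,\ \sqrt{H\ln(e/\delta)},\ H\Big\},
$$

*then an $(\varepsilon,\delta)$-DP billboard with $t$ tasks multitask learns with error $6\alpha$ and metalearns with error $17\alpha$.*

*If the given learner has per-person error $\alpha$, and the bound on $t$ holds with $1/\alpha$ removed from the minimum, then the billboard has per-person error $6\alpha$.*

This implies Theorem 1.2(b). We first define the distribution that the billboard will simulate.

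For a list $Y$ of at least $m$ records and a record $z$, define a distribution $K_Y(z)$ on $\mathcal O$ as follows. Draw $m$ entries of $Y$ without replacement, in random order. Insert $z$ at a uniformly random position, run the given learner, and return its output for that position. For distributions on $\mathcal O$, define the metric

$$
D(U,V)=\max_{f:\mathcal O\to[0,1]}\left|\ln\frac{Uf+\alpha}{Vf+\alpha}\right|.
$$

Writing $\ell(P,U)$ for the expected loss of a hypothesis drawn from $U$, we have

$$
D(U,V)\le\ln2\quad\Longrightarrow\quad\ell(P,U)\le2\ell(P,V)+\alpha. \tag{1}
$$

Any $(\eta,\zeta)$-indistinguishable distributions are at distance at most $\max\{\eta,\zeta/\alpha\}$. By Fact 2.3, neighboring $S,S'\in\mathcal Z^t$ therefore satisfy

$$
D(K_S(z),K_{S'}(z))\le2m/t\qquad\text{for every }z. \tag{2}
$$

Set $\gamma=1/30$. The next lemma is proved in Appendix A.

**Lemma 3.2.** *Fix $S\in\mathcal Z^t$ with $t\ge k$, and fix $z$. If $Y$ consists of $k$ entries of $S$ drawn without replacement, then $\Pr[D(K_Y(z),K_S(z))>\gamma]\le\alpha/10$.*

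*Proof of Theorem 3.1.* We first check that the target $K_S$ is accurate. A random ordered subtuple of $m+1$ tasks lies in $\mathcal P_{m+1}$, so $\frac1t\sum_i\mathbb E\,\ell(P_i,K_{S_{-i}}(S_i))\le\alpha$.

The subsample defining $K_S(S_i)$ contains position $i$ with probability $m/t$. In that case, replacing it by a random unused position changes one input and produces the subsample defining $K_{S_{-i}}(S_i)$. The learner's privacy gives

$$
\frac1t\sum_i\mathbb E\,\ell(P_i,K_S(S_i))\le\Big(1-\frac mt\Big)\alpha+\frac mt(e\alpha+\delta_0)\le2\alpha. \tag{3}
$$

Under a per-person guarantee, the same bound holds for each $i$. For a test task, exchangeability gives $\mathbb E\,\ell(P_{t+1},K_S(S_{t+1}))\le\alpha$.

Let $\psi_a(x)$ be $x/\gamma-a$ clipped to $[0,1]$. We give two algorithms.

*The term $1/\alpha$.* Use the exponential mechanism to publish a list $Y\in\mathcal Z^k$ that approximately minimizes

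$$
\frac1t\sum_i\psi_1\big(D(K_Y(S_i),K_S(S_i))\big).
$$

Person $i$ samples from $K_Y(S_i)$. By (2), the score has sensitivity at most $61m/t$. By Lemma 3.2, its minimum is at most $\alpha/10$. If $t\ge C_2mH/(\varepsilon\alpha)$, then Fact 2.4 with $\beta=\alpha/2$ bounds the expected score by $\alpha$.

Every person whose summand is less than $1$ has distance at most $2\gamma<\ln2$. By (1) and (3), the error is at most $4\alpha+\alpha+\alpha=6\alpha$. The message is $(\varepsilon,0)$-DP, so Fact 2.6 gives metalearning error at most $6e\alpha\le17\alpha$.

*The other two terms.* Run multiplicative weights over $\mathcal Z^k$ for $T=100H$ rounds. For any sequence of losses in $[0,1]$, its average regret is at most $\sqrt{H/T}=1/10$ [CL06, Theorem 2.2]. Let $\lambda_r$ be its distribution in round $r$. That round has three steps.

1. Privately select $z_r\in\mathcal Z$ to approximately maximize $u_r(z)=\mathbb E_{Y\sim\lambda_r}\psi_5(D(K_Y(z),K_S(z)))$.
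2. Privately select $Y_r\in\mathcal Z^k$ to approximately minimize $D(K_{Y_r}(z_r),K_S(z_r))$.
3. Give each $Y$ the loss $\mathbf 1\{D(K_Y(z_r),K_{Y_r}(z_r))>3\gamma\}$.

Publish $\bar\lambda=\frac1T\sum_r\lambda_r$. Each selection uses the exponential mechanism with parameter

$$
\varepsilon_0=\max\Big\{\frac{\varepsilon}{2T},\ \frac{\varepsilon}{4\sqrt{T\ln(e/\delta)}}\Big\}.
$$

The message is $(\varepsilon,\delta)$-DP by basic composition or by Fact 2.5.

Both scores have sensitivity $O(m/t)$, and $\ln(2T|\mathcal Z|^k/\alpha)=O(H)$. The assumed $t$ is a large multiple of $mH/\varepsilon_0$. Hence, with probability at least $1-\alpha$, all selections are within $\gamma$ of optimal. Assume that they are.

Lemma 3.2 now gives $D(K_{Y_r}(z_r),K_S(z_r))\le2\gamma$. It also shows that a random subsample of $S$ has expected loss at most $1/10$ in every round. So the average loss of multiplicative weights is at most $2/10$. Any $Y$ contributing to $u_r(z_r)$ is more than $5\gamma$ from the target, and thus has loss $1$. It follows that $\frac1T\sum_ru_r(z)\le3/10$ for every $z$, and so

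$$
\bar\lambda\{Y:D(K_Y(z),K_S(z))<6\gamma\}\ge7/10\qquad\text{for every }z. \tag{4}
$$

A person holding $z$ finds a list $Y^*$ with $\bar\lambda\{Y:D(K_Y(z),K_{Y^*}(z))\le12\gamma\}>1/2$ and samples from $K_{Y^*}(z)$. If there is none, she answers arbitrarily. By (4), such a list exists, and every such list has $D(K_{Y^*}(z),K_S(z))\le18\gamma<\ln2$.

Combining (1), the accuracy of $K_S$ and the failure probability gives error at most $6\alpha$ for multitask learning and metalearning. It gives the per-person claim in the same way. ∎

## 4 Indexed Parity Estimation

From now on $d$ is sufficiently large. Put $L=\lceil10\ln(200d^2)\rceil$ and $B=4L$. For $J=(j_1,\dots,j_L)\in[d]^L$ and $v\in\{\pm1\}^d$, write $\chi_J(v)=v_{j_1}\cdots v_{j_L}$.

**The problem.** A *feature* $x$ is either a blank $\perp$ or a pair $(a,v)\in[d]\times\{\pm1\}^d$. An *index* $q$ is either an idle symbol $*$ or a pair $(J,c)\in[d]^L\times\{\pm1\}^d$. Each index names a statistic of the features:

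$$
\phi_{(J,c)}(a,v)=c_a\chi_J(v),\qquad\phi_{(J,c)}(\perp)=0,\qquad\phi_*\equiv1.
$$

A tuple of tasks is given by a common feature distribution $\mu$ and indices $q_1,\dots,q_t$ with $|\mu\phi_{q_i}|\ge1/4$. Person $i$ holds one sample $(x_i,q_i)$, where $x_i\sim\mu$. She outputs a sign $g_i$ and has loss $\mathbf 1\{g_i\ne\operatorname{sign}(\mu\phi_{q_i})\}$. A record takes $2d+O(\log^2d)\le3d$ bits.

### 4.1 Upper Bounds

**Theorem 4.1 (Upper bounds with separate outputs).** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. With $t$ tasks, indexed parity estimation can be learned with per-person error $2e^{-\varepsilon t/128}$ under $(\varepsilon,0)$-1-out-of-$t$ DP. It can be learned with per-person error $e^{-\rho t/96}$ under $(\varepsilon,\delta)$-JDP, where $\rho=\varepsilon^2/(16\ln(e/\delta))$.*

*Proof.* Give person $i$ the sign of $\frac1t\sum_j\phi_{q_i}(x_j)+W_i$, with independent noise variables $W_i$. Changing her record changes each other person's average by at most $2/t$.

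For 1-out-of-$t$ DP, use Laplace noise of scale $2/(\varepsilon t)$. An error requires the sampling deviation or the noise to reach $1/8$ in the wrong direction. These events have probabilities at most $e^{-t/128}$ and $e^{-\varepsilon t/16}$.

For JDP, the other people's averages have $\ell_2$-sensitivity at most $2/\sqrt t$. Gaussian noise of variance $2/(\rho t)$ suffices by Fact 2.5. The total deviation is subgaussian with variance proxy at most $3/(\rho t)$. It reaches $1/4$ in the wrong direction with probability at most $e^{-\rho t/96}$. ∎

Theorem 3.1 thus applies with $m=O(\ln(1/\alpha))$ and $\delta_0=0$. This gives the billboard upper bounds in the last column of Table 1.

### 4.2 A Fingerprinting Lemma for Lists

A billboard will give us a list of vectors, of which perhaps only one is accurate. We need to trace such a list with very small failure probability.

Fix $1\le s\le d$ and $F\subseteq[d]$ with $|F|\ge0.95d$. A *random code on $F$* is generated as follows. For each $j\in F$, independently draw $\theta_j$ uniformly from $[-B,B]$, and set $p_j=\tanh\theta_j$ and $w_j=\operatorname{sign}\theta_j$. Then draw *keys* $x^1,\dots,x^s\in\{\pm1\}^F$, whose entries are independent with $\mathbb E[x^i_j\mid\theta]=p_j$. We call $w$ the *center*.

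A list $\mathcal L\subseteq\{\pm1\}^F$ *hits* if one of its members differs from $w$ in at most $d/20$ coordinates. It *accuses $i$* if some $v\in\mathcal L$ has $\langle v,x^i-p\rangle\ge d/(4Bs)$.

**Lemma 4.2.** *Let $\mathcal L$ be a random list of at most $400d^2$ vectors, and put $\xi=400d^2\exp(-d/(32B^2s^2))$.*

1. *If $\mathcal L$ is independent of $\theta$ given the keys, then $\Pr[\mathcal L\text{ hits and accuses nobody}]\le\xi+d^{-2}$.*
2. *If $\mathcal L$ is independent of $x^i$ given $\theta$, then $\Pr[\mathcal L\text{ accuses }i]\le\xi$.*

### 4.3 Lower Bounds

The proofs of Lemma 4.2 and of the next theorem are in Appendix B.

**Theorem 4.3 (Billboard and metalearning lower bound).** *There is an absolute constant $c_0>0$ for which the following holds. Let $\varepsilon\in(0,1]$ and $\Lambda\in[1,d]$, and suppose that*

$$
1\le t\le\frac{c_0\,d\sqrt{d\Lambda}}{\varepsilon\ln^2d},\qquad\delta\le\frac{e^{-\Lambda}}{100\,t}.
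$$

*Then every $(\varepsilon,\delta)$-DP billboard for indexed parity estimation with $t$ tasks has multitask error and metalearning error at least*

$$
c_0\min\Big\{1,\ \frac d{\varepsilon t\ln d}\Big\}.
$$

*Its per-person error is at least $1/20$.*

With $\Lambda=1$, the theorem needs only $\delta\le1/(300t)$.

*Proof of Theorem 1.2(a).* The upper bounds are Theorem 4.1. Suppose that $t\le c_1t^*/\ln^2d$ for a small constant $c_1$, and take $\Lambda=\min\{d,\frac12\ln(1/\delta)\}$. The condition on $t$ in Theorem 4.3 holds. So does the condition on $\delta$, because $100t\delta e^\Lambda\le(d^2/\varepsilon)\sqrt\delta\le1$. Since $t^*\le d/(\varepsilon\alpha)$, the error is at least $c_0\min\{1,\alpha\ln d/c_1\}>\alpha$. ∎

## 5 Indexed Parity Classification

The separation extends to classification by the encoding used in [ABSSU24]. Append to each sample $(x,q)$ a uniform sign $u$ and a label $y=u\sigma$. Here $\sigma$ is a sign with conditional mean $\phi_q(x)$, and $u$ is independent of $(x,\sigma)$. A hypothesis $f:\{\pm1\}\to\{\pm1\}$ predicts $y$ from $u$. Its loss is its excess classification error among such hypotheses.

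**Corollary 5.1.** *The bounds of Theorems 4.1 and 4.3 hold for this problem, with the error lower bounds divided by four.*

*Proof.* We have $\Pr[f(u)\ne y]=\frac12(1-\mathbb E[uf(u)]\,\mu\phi_q)$. The excess error is therefore

$$
|\mu\phi_q|\cdot\Pr_u[uf(u)\ne\operatorname{sign}(\mu\phi_q)].
$$

A sign estimate $g$ gives the classifier $f(u)=gu$, with no larger loss. Conversely, a classifier gives the sign estimate $uf(u)$ for a fresh $u$, with at most four times the loss. The appended fields depend only on their own record and independent coins, so the proof of Theorem 4.3 applies to this sign estimate unchanged. ∎

## References

- [ABSSU24] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv, December 2024.
- [BBG18] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS 2018.
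- [BGH+23] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [BLR08] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.
- [BN08] D. Boneh, M. Naor. Traitor tracing with constant size ciphertext. CCS 2008.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- [CLN+16] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT 2016.
- [DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
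- [GKK+23] B. Ghazi et al. User-level differential privacy with few examples per user. arXiv:2309.12500.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [LT24] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396.
- [MSY26] S. Moran, A. Shlimovich, C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [PTU24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
- [RR10] A. Roth, T. Roughgarden. Interactive privacy via the median mechanism. STOC 2010.
- [San26] A. Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822.
- [SU15] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.
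- [Zha20] M. Zhandry. New techniques for traitor tracing: Size $N^{1/3}$ and more from pairings. CRYPTO 2020.

## A Proofs from Section 3

*Proof of Lemma 3.2.* Put $\eta=2m/k$ and $\zeta=m\delta_0/k$. Let $\mathbb E_j$ denote expectation given the first $j$ sampled positions, and let $M_j=\mathbb E_jK_Y(z)$. Then $M_0=K_S(z)$ and $M_k=K_Y(z)$.

Consider two choices of the $j$th position. Swapping them couples the completed samples so that, as sets of positions, they differ in at most one element. The distribution $K_Y(z)$ does not depend on the order of $Y$. By Fact 2.3 and averaging, $M_j$ and $M_{j-1}$ are always $(\eta,\zeta)$-indistinguishable.

For $o\in\mathcal O$, let $r_j(o)=M_j(o)/M_{j-1}(o)$, with $0/0=1$. Then $\mathbb E_{j-1}r_j=1$. Let $\hat r_j$ be $r_j$ clipped to $[e^{-\eta},e^\eta]$, and let $\tilde r_j=\hat r_j/\mathbb E_{j-1}\hat r_j$. Indistinguishability gives $\sum_oM_{j-1}(o)|r_j(o)-\hat r_j(o)|\le2\zeta$. Also,

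$$
\mathbb E_{j-1}|\hat r_j-\tilde r_j|=|\mathbb E_{j-1}\hat r_j-1|\le\mathbb E_{j-1}|\hat r_j-r_j|.
$$

Hence $\mathbb E\sum_oM_{j-1}(o)|r_j(o)-\tilde r_j(o)|\le4\zeta$. With $R=\prod_j\tilde r_j$, we have the pointwise identity

$$
M_k-M_0R=\sum_jM_{j-1}(r_j-\tilde r_j)\prod_{l>j}\tilde r_l.
$$

Each $\tilde r_l$ is positive with conditional mean one, so $\mathbb E\|M_k-M_0R\|_1\le4k\zeta=4m\delta_0$.

Given the past, $\ln\tilde r_j(o)$ lies in an interval of length $2\eta$. By Jensen's inequality and Hoeffding's lemma, its mean lies in $[-\eta^2/2,0]$. A second use of Hoeffding's lemma gives $\mathbb E R(o)^{\pm u}\le e^{u^2k\eta^2}$ for $u\ge1$.

The distance from $R(o)$ to $[e^{-\gamma},e^\gamma]$ is at most $2e^{-\gamma u}(R(o)^u+R(o)^{-u})$. Take $u=\gamma/(2k\eta^2)$, which is at least $1$ for large $C_1$. The expected distance is then at most $4e^{-\gamma^2k/(16m^2)}$.

Let $\mathcal E$ be the sum over $o$ of the distance from $M_k(o)$ to $[e^{-\gamma}M_0(o),e^\gamma M_0(o)]$. For large $C_1$,

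$$
\mathbb E\,\mathcal E\le4m\delta_0+4e^{-\gamma^2k/(16m^2)}\le\gamma\alpha^2/20.
$$

By Markov's inequality, $\mathcal E\le\gamma\alpha/2$ except with probability $\alpha/10$. In that case every $f:\mathcal O\to[0,1]$ satisfies

$$
e^{-\gamma}M_0f+(1-\gamma/2)\alpha\le M_kf+\alpha\le e^\gamma M_0f+(1+\gamma/2)\alpha.
$$

Thus $D(M_k,M_0)\le\gamma$. ∎

## B Proofs from Section 4

### B.1 Proof of the Fingerprinting Lemma

Part 2 follows from Hoeffding's inequality and a union bound over the list. Indeed, given $\theta$ and $\mathcal L$, the terms $v_j(x_j^i-p_j)$ are independent, have mean zero, and lie in intervals of length $2$.

For part 1, let $y_j=(x^1_j,\dots,x^s_j)$ be column $j$. A column with parameter $\theta$ takes the value $y$ with probability $P_\theta(y)=e^{\theta\sigma(y)}/(2\cosh\theta)^s$, where $\sigma(y)$ is the sum of the entries of $y$. Let $P(y)$ be the average of this probability over $\theta$. Since $\partial_\theta P_\theta(y)=(\sigma(y)-s\tanh\theta)P_\theta(y)$, we get

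$$
\beta(y):=\mathbb E[\sigma(y_j)-sp_j\mid y_j=y]=\frac{P_B(y)-P_{-B}(y)}{2B\,P(y)}.
$$

An entry disagrees with $\operatorname{sign}\theta$ with probability at most $e^{-2|\theta|}$. Together with $B\ge80\ln d$, this gives three estimates.

- Since $P(\mathbf 1)\le1/2$, we have $\beta(\mathbf 1)=-\beta(-\mathbf 1)\ge(1-2se^{-2B})/B\ge0.9/B$.
- We have $\mathbb E[|\beta(y_j)|\,\mathbf 1\{y_j\ne\pm\mathbf 1\}]\le se^{-2B}/B$. So the sum of $|\beta(y_j)|$ over nonconstant columns is at most $1/B$, except with probability $dse^{-2B}$.
- We have $\Pr[y_j\ne w_j\mathbf 1]\le\frac1B\int_0^\infty\min\{1,se^{-2\theta}\}\,d\theta=\frac{1+\ln s}{2B}\le\frac1{100}$. So there are at most $d/20$ such columns, except with probability $e^{-\Omega(d)}$.

The two exceptional events have total probability at most $d^{-2}$. Outside them, let $v$ be any vector within Hamming distance $d/20$ of $w$. At least $0.85d$ columns equal $v_j\mathbf 1$, and at most $0.1d$ equal $-v_j\mathbf 1$. Therefore

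$$
\sum_{j\in F}v_j\beta(y_j)\ge0.75d\cdot\frac{0.9}B-\frac1B\ge\frac d{2B}.
$$

Call a vector $v$ *heavy* if $\sum_jv_j\beta(y_j)\ge d/(2B)$. This property depends only on $v$ and the keys.

Now condition on the keys and on $\mathcal L$ alone. The $\theta_j$ are independent, each with its posterior distribution given $y_j$. For a heavy $v\in\mathcal L$, the sum

$$
\sum_i\langle v,x^i-p\rangle=\sum_{j\in F}v_j(\sigma(y_j)-sp_j)
$$

has mean at least $d/(2B)$. The terms on the right are independent and lie in intervals of length $2s$. By Hoeffding's inequality, the sum is below $d/(4B)$ with probability at most $\exp(-d/(32B^2s^2))$. Otherwise some $i$ is accused. A union bound over the list completes the proof. ∎

### B.2 From a Small Advantage to a Short List

The next lemma is the Johnson bound for the parity encoding.

**Lemma B.1.** *For every $f:[d]^L\to[-1,1]$ there is a list of at most $400d^2$ vectors with the following property. Every $w\in\{\pm1\}^d$ with $\mathbb E_J[f(J)\chi_J(w)]\ge1/(10d)$ is within Hamming distance $d/20$ of a member of the list.*

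*Proof.* Among such vectors, choose a maximal set $w^1,\dots,w^n$ whose pairwise inner products are at most $0.9d$ in absolute value. For uniform $J$, we have $\mathbb E_J[\chi_J(w)\chi_J(w')]=(\langle w,w'\rangle/d)^L$. Also $0.9^L\le1/(200d^2)$. By Cauchy–Schwarz,

$$
\frac{n^2}{100d^2}\le\mathbb E_J\Big(\sum_i\chi_J(w^i)\Big)^2\le n+\frac{n^2}{200d^2}.
$$

Thus $n\le200d^2$. By maximality, the vectors $\pm w^i$ form the required list. ∎

### B.3 Lower Bounds

Assume the hypotheses of Theorem 4.3. Set

$$
\Lambda_0=\min\Big\{\Lambda,\frac d{100B^2}\Big\},\qquad s=\left\lfloor\sqrt{\frac d{32B^2(\Lambda_0+6\ln d)}}\right\rfloor.
$$

For large $d$ we have $1\le s\le d$. The ratio $\Lambda_0/\sqrt{\Lambda_0+6\ln d}$ is at least $\sqrt{\Lambda/(7\ln d)}$ if $\Lambda_0=\Lambda$, and is $\Omega(\sqrt d/\ln d)$ otherwise. In both cases $s\Lambda_0=\Omega(\sqrt{d\Lambda}/\ln^2d)$. For small enough $c_0$, and with $\xi$ as in Lemma 4.2, we therefore have

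$$
\frac{\varepsilon t}{sd}\le\Lambda_0,\qquad e^{\Lambda_0}\xi\le\frac{400}{d^4},\qquad e^{\Lambda_0}t\delta\le\frac1{100}. \tag{5}
$$

**The hard distribution.** For each group $a\in[d]$, draw an independent random code on $[d]$, with center $w_a$ and keys $x^{a,1},\dots,x^{a,s}$. To sample from $\mu$, return $\perp$ with probability $1/2$. Otherwise draw a uniform *label* $(a,i)\in[d]\times[s]$ and return $(a,x^{a,i})$.

A *challenge* $(q,b)$ is generated by drawing $J\in[d]^L$ and $b\in\{\pm1\}$ uniformly, and setting

$$
q=(J,c),\qquad c_a=b\,\chi_J(w_a)\quad\text{for all }a\in[d].
$$

Different challenges use independent pairs $(J,b)$.

**Lemma B.2.** *A challenge satisfies $b\cdot\mu\phi_q\ge1/4$ except with probability $e^{-d/32}$.*

*Proof.* We have $b\cdot\mu\phi_q=\frac1{2d}\sum_aV_a$, where $V_a=\frac1s\sum_i\chi_J(w_a)\chi_J(x^{a,i})$. A key entry disagrees with its center with probability at most $\frac1B\int_0^\infty e^{-2\theta}d\theta=1/(2B)$. Given $J$, the variables $V_a\in[-1,1]$ are independent, and a union bound shows that their means are at least $1-L/B=3/4$. By Hoeffding's inequality, their average is below $1/2$ with probability at most $e^{-d/32}$. ∎

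**Lemma B.3.** *Draw at most $d/(20L)$ training challenges. Form $t$ records with independent features from $\mu$. According to a fixed assignment, give each record either the idle index or the index of a training challenge. Suppose that an $(\varepsilon,\delta)$-DP algorithm maps these records to a function $h$ from indices to $[-1,1]$. Then a fresh challenge satisfies $\mathbb E[b\,h(q)]\le1/5$.*

*Proof.* *Splitting the advantage among the groups.* Fix $h$ and the centers. In hybrid $a$, generate the fresh challenge as usual, but replace $c_{a+1},\dots,c_d$ by independent uniform signs. Let $A_a$ be the expectation of $b\,h(J,c)$ in this hybrid. Then $A_0=0$, and we must bound $\mathbb EA_d$.

The density of hybrid $a$ with respect to hybrid $a-1$ is $1+b\,c_a\chi_J(w_a)$. Consequently,

$$
A_a-A_{a-1}=\mathbb E_J[f_a(J)\chi_J(w_a)],\qquad\text{where }f_a(J)=\mathbb E_{\text{hybrid }a-1}[c_a\,h(J,c)\mid J].
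$$

The function $f_a$ is determined by $h$ and $w_1,\dots,w_{a-1}$.

Let $F$ be the set of coordinates that occur in the tuple $J$ of no training challenge. Then $|F|\ge0.95d$. Let $\mathcal L_a$ be the list that Lemma B.1 assigns to $f_a$ by some fixed rule, restricted to $F$. We obtain

$$
A_a-A_{a-1}\le\frac1{10d}+\mathbf 1\{\mathcal L_a\text{ hits the code of group }a\text{ on }F\}. \tag{6}
$$

*Tracing one group.* Fix $a$. Condition on the pairs $(J,b)$ of the training challenges, on the blanks and labels of all records, and on all code parameters and key entries except those of group $a$ on $F$.

What remains is a random code on $F$. The training indices are now fixed, so the input depends on this code only through its keys. Part 1 of Lemma 4.2 therefore applies to $\mathcal L_a$.

Let $\kappa_i$ be the number of records with label $(a,i)$. Replace the $i$th key on $F$, in these records, by an independent draw with the same means. By part 2 of Lemma 4.2, the resulting list accuses the original key with probability at most $\xi$. By group privacy, $\mathcal L_a$ accuses it with probability at most $e^{\varepsilon\kappa_i}(\xi+\kappa_i\delta)$.

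Now remove the conditioning. The count $\kappa_i$ is binomial with $t$ trials and success probability $\pi=1/(2sd)$. By (5) and $e^\varepsilon-1\le2\varepsilon$,

$$
\mathbb E\,e^{\varepsilon\kappa_i}=(1+\pi(e^\varepsilon-1))^t\le e^{\Lambda_0},\qquad\mathbb E\,\kappa_ie^{\varepsilon\kappa_i}\le e\,t\pi\,e^{\Lambda_0}.
$$

Summing over the $s$ keys gives

$$
\Pr[\mathcal L_a\text{ hits}]\le\xi+d^{-2}+se^{\Lambda_0}\xi+\frac{e}{2d}\,e^{\Lambda_0}t\delta.
$$

Finally, sum (6) over the groups and use (5):

$$
\mathbb EA_d\le\frac1{10}+\frac{400}{d^3}+\frac1d+\frac{400}{d^2}+\frac e{200}\le\frac15.\qquad∎
$$

*Proof of Theorem 4.3.* Put

$$
r=\min\{t,\lfloor1/\varepsilon\rfloor\},\qquad N=\min\{\lfloor t/r\rfloor,\lfloor d/(20L)\rfloor\}.
$$

Take $t$ tasks for multitask learning, or $t+1$ for metalearning. Draw $\mu$ and $N$ challenges. Assign each challenge to its own set of $r$ tasks, at uniformly random positions, and call these tasks *active*. The remaining tasks have the idle index.

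Let $G$ be the event that all $N$ challenges satisfy the inequality of Lemma B.2. It fails with probability at most $de^{-d/32}$. Conditioned on $G$, the tuple is exchangeable and belongs to the problem's family. The correct answer for a challenge $(q,b)$ is then $b$. We first analyze the experiment without conditioning on $G$.

Fix the assignment and an active person, with challenge $(q,b)$ and output $g$. In metalearning, this person is the test person. Consider a modified experiment in which the curator replaces every record assigned to this challenge by $(\perp,*)$. The person still personalizes using her true record.

In the modified experiment, $(q,b)$ is a fresh challenge. Her feature is blank with probability $1/2$, independently of the message and of $(q,b)$. Let $h(q')$ be her expected output given the message and the record $(\perp,q')$. This function is a post-processing of the message, so Lemma B.3 gives

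$$
\Pr_{\text{modified}}[g\ne b]\ge\frac12\cdot\frac{1-1/5}2=\frac15.
$$

The two experiments differ in at most $r\le1/\varepsilon$ of the curator's records. By group privacy, in the original experiment,

$$
\Pr[g\ne b]\ge\frac1{5e}-r\delta\ge\frac{0.19}e>0.069.
$$

Hence $\Pr[g\ne b\mid G]\ge0.069-de^{-d/32}\ge1/20$. Averaging over tuples proves the per-person bound.

Each task is active with probability at least $Nr/(t+1)$, independently of $G$. If $N=\lfloor t/r\rfloor$, then $Nr\ge t/2$. Otherwise $N=\lfloor d/(20L)\rfloor$ and $r=\lfloor1/\varepsilon\rfloor$, so $Nr=\Omega(d/(\varepsilon\ln d))$. Under the conditioned distribution, both the average multitask loss and the test loss are therefore

$$
\Omega\Big(\min\Big\{1,\frac d{\varepsilon t\ln d}\Big\}\Big).
$$

For multitask learning, some tuple in the support has at least this error. ∎
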